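# Beyond the Elfving Theorem: How Many Support Points Do Several Parameters Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear model with \(k\) parameters, one linear functional always has an optimal design with at most \(k\) support points. We determine what replaces this fact for \(s\) functionals, in the worst case over compact design spaces and with arbitrary design weights. For all \(1\le s\le k\) and \(0<\varepsilon\le 1/2\), the number of points needed for efficiency \(1-\varepsilon\) is, up to absolute constants, \(k\min\{s,1/\varepsilon\}\) under the \(A\)- and \(D\)-criteria and \(k\min\{s,1/\varepsilon\}+s\min\{s,1/\varepsilon^2\}\) under the \(E\)-criterion. The second expression is also the worst-case sparsity of nearly optimal solutions of the Elfving semidefinite program with a right-hand side of rank \(s\). We obtain exact constants in two asymptotic regimes with \(s\to\infty\). For designs with exactly \(k\) points the results are partial. The worst \(D\)-efficiency has order \(s/k\) when \(s\ge\sqrt k\), and for complex responses even one coefficient can force the efficiency below \(k^{-0.27}\).

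**Keywords:** Elfving theorem, Semidefinite programming, Optimal designs, Nuisance parameters, Sparsification, Efficiency factor.

## 1 Introduction

The theorem of Elfving (1952) reduces optimal design for a scalar system \(c'\theta\) to an \(\ell_1\) problem, and so produces optimal designs with few support points. Qi (2011) showed that these designs correspond one-to-one to the solutions of a semidefinite program (SDP) with an \(\ell_1\) objective. He found sparse solutions numerically, and asked for a theory of sparsity when an \(\ell_1\) objective is combined with a semidefinite constraint. His constraint has a right-hand side of rank one, and in that case Carathéodory's theorem already supplies a sparse optimal solution. This paper treats right-hand sides of every rank.

Consider the model \(y=\theta'x+e\), with \(\theta\in\mathbb R^k\), uncorrelated errors of equal variance, and regression vectors in a compact set \(\mathcal X\subset\mathbb R^k\). A design \(\xi\) is a finitely supported probability measure on \(\mathcal X\), with moment matrix \(M(\xi)=\sum\xi(x)xx'\). The system of interest is \(K'\theta\), where \(K\) is \(k\times s\) of rank \(s\) and its columns lie in the span of \(\mathcal X\). A design is *feasible* if \(\operatorname{range}K\subseteq\operatorname{range}M(\xi)\). For feasible designs put
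\[
V(\xi):=K'M(\xi)^-K,\qquad
\phi_A:=\frac{s}{\operatorname{tr}V},\quad \phi_D:=(\det V)^{-1/s},\quad \phi_E:=\frac1{\lambda_{\max}(V)} .
\]
The criteria are zero for other designs. Note that \(\phi_E\le\phi_A\le\phi_D\).

For finite \(\mathcal X\), Qi's program with \(KK'\) in place of \(cc'\) is
\[
\min\ \sum_i y_i\qquad\text{s.t.}\qquad \sum_i y_ix_ix_i'\succeq KK',\quad y\ge0. \tag{1}
\]
By Schur complements, \(y\) satisfies the constraint exactly when \(\xi=y/\sum y_i\) has \(\phi_E(\xi)\ge1/\sum y_i\). Thus (1) is the \(E\)-optimal design problem for \(K'\theta\).

The classical result on exact sparsity is due to Fellman (1974); see Pukelsheim (2006, Theorem 8.2).

**Theorem 1.1** *Let \(\nu:=sk-s(s-1)/2\). For every feasible design \(\xi\) there is a feasible design \(\eta\), supported on at most \(\nu\) of the support points of \(\xi\), with \(V(\eta)\preceq V(\xi)\).*

This bound grows from \(k\) to \(k(k+1)/2\) as \(s\) increases. We ask how many of these points can be saved by accepting a small loss. Define
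\[
e_\phi(k,s,n):=\inf_{\mathcal X,K}\ \frac{\sup\{\phi(\eta):|\operatorname{supp}\eta|\le n\}}{\sup_\xi\phi(\xi)},
\]
and let \(n_\phi(k,s,\varepsilon)\) be the least \(n\) with \(e_\phi\ge1-\varepsilon\). If \(\mathcal X\) is the standard basis and \(K\) has no zero row, then \(k\) points are necessary. We therefore always assume \(n\ge k\). The symbol \(\asymp\) denotes equality up to positive absolute constant factors.

**Theorem 1.2** *For all \(1\le s\le k\) and \(0<\varepsilon\le1/2\),*
\[
n_A\asymp n_D\asymp k\min\{s,\varepsilon^{-1}\}, \tag{2}
\]
\[
n_E\asymp k\min\{s,\varepsilon^{-1}\}+s\min\{s,\varepsilon^{-2}\}. \tag{3}
\]
*Moreover, for every feasible \(\xi\) there is a feasible \(\eta\) with \(V(\eta)\preceq(1-\varepsilon)^{-1}V(\xi)\) whose support size is at most an absolute constant times the right-hand side of (3).*

The last assertion covers all isotonic and positively homogeneous criteria with a single design. By (3), nuisance parameters cost at most order \(1/\varepsilon\) points each. Only the parameters of interest cost \(1/\varepsilon^2\), and that part of the cost stops growing at \(s^2\) points. For many functionals we also find the constants.

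**Theorem 1.3** *Let \(s\to\infty\).*

*(i) If \(s/k\to0\) and \(k\le n\le(1-\delta)sk\) for a fixed \(\delta>0\), then both \(1-e_A\) and \(1-e_D\) equal*
\[
(1+o(1))\Big(\frac kn-\frac1s\Big).
\]

*(ii) If \(s/k\to\sigma\in[0,1]\) and \(n/k\to d\in(1,\infty)\), then*
\[
e_A\to1-\frac1d,\qquad
e_D\to\exp\int_0^1\log\frac{d-1+\sigma t}{d}\,dt,\qquad
e_E\to\frac{(\sqrt{d-1+\sigma}-\sqrt\sigma)^2}{d}.
\]

Part (i) has a classical interpretation. A balanced incomplete block design with \(s\) treatments and blocks of size \(d\) has efficiency factor \((1-1/d)/(1-1/s)\) (Yates 1936). In the regime of (i), Yates's loss with \(d=n/k\) is asymptotically the largest loss in any linear model.

Most earlier work concerns the full parameter vector. The sparsifiers of Batson, Spielman and Srivastava (2012) give \(n_E=O(k/\varepsilon^2)\); see also de Carli Silva, Harvey and Sato (2016) for covering SDPs and Allen-Zhu et al. (2021) for designs. With Theorem 1.1 this gives \(O(k\min\{s,\varepsilon^{-2}\})\), the best earlier bound for (1) known to us. Srivastava and Trevisan (2018) prove lower bounds for weighted graph sparsifiers.

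The sufficiency of \(O(k/\varepsilon)\) points in (2) is known from work on exact designs; see Madan et al. (2019), Singh and Xie (2020), Nikolov, Singh and Tantipongpipat (2022), and Lau, Wang and Zhou (2025a). The same rate occurs in active regression (Chen and Price 2019). Lower bounds for exact designs do not transfer to our problem, since free weights remove all loss when \(s=1\). Related selection problems are studied by Boutsidis, Drineas and Magdon-Ismail (2013) and by Fampa and Lee (2026). To our knowledge, the upper bound in (3) for \(s\ll k\), the lower bounds matching for every \(s\), and the sharpness statements in Theorem 1.3 are new. The methods we borrow are credited where they are used.

Section 2 collects the tools. Section 3 constructs sparse designs. Section 4 gives matching examples and completes the proofs of Theorems 1.2 and 1.3. Section 5 treats \(n\) close to \(k\), where our results are incomplete. Section 6 concludes.

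## 2 Preliminaries

We often put a feasible design \(\xi\) in *normal form*. Restrict the model to the range of \(M(\xi)\), of dimension \(r\le k\), and replace \(K\) by \(KV(\xi)^{-1/2}\). After a linear change of coordinates,
\[
M(\xi)=I_r,\qquad K=(I_s,0)'. \tag{4}
\]
This preserves Loewner comparisons and ratios of determinants of the matrices \(V\). If \(\eta\) is supported in \(\operatorname{supp}\xi\) and \(M(\eta)\) is nonsingular, then in the corresponding block notation
\[
V(\eta)^{-1}=M_{11}-M_{12}M_{22}^{-1}M_{21}. \tag{5}
\]

The first lemma is the Elfving theorem for quadratic loss (Studden 1971). It follows from the Gauss–Markov theorem and the Cauchy–Schwarz inequality.

**Lemma 2.1** *The minimum of \(\operatorname{tr}V\) over designs supported in a finite set \(\{x_i:i\in J\}\) is the square of*
\[
\min\Big\{\sum_{i\in J}\|u_i\|:\ u_i\in\mathbb R^s,\ \sum_{i\in J}x_iu_i'=K\Big\}. \tag{6}
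\]

The next result comes from the theory of interlacing families of Marcus, Spielman and Srivastava (2015, 2022).

**Lemma 2.2** *Let \(v_1,\dots,v_n\) be independent, finitely supported random vectors. Then \(\mathbb E\det(tI-\sum v_iv_i')\) has only real zeros. With positive probability, \(\lambda_{\min}(\sum v_iv_i')\) is at least its smallest zero.*

Write \(\mathcal W_j(p)\) for the standard Wishart law of order \(j\) with \(p\) degrees of freedom. For part (a) below see Muirhead (1982, Theorem 3.2.11). Part (b) is the Marchenko–Pastur law together with the convergence of the extreme eigenvalues (Bai and Silverstein 2010).

**Lemma 2.3** *(a) Let \(Y\) be a \(p\times r\) standard Gaussian matrix, \(p\ge r\), and let \(K\) be a fixed \(r\times j\) matrix of rank \(j\). Then*
\[
K'(Y'Y)^{-1}K=(K'K)^{1/2}W^{-1}(K'K)^{1/2},\qquad W\sim\mathcal W_j(p-r+j).
\]

*(b) In the regime of Theorem 1.3(ii), let \(W\sim\mathcal W_s(n-k+s)\). The empirical spectral law of \(W/n\) converges in probability to a law \(\mu\) whose support has endpoints \((\sqrt{d-1+\sigma}\pm\sqrt\sigma)^2/d\). The extreme eigenvalues converge to these endpoints, and*
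\[
\int t^{-1}d\mu=\frac d{d-1},\qquad \int\log t\,d\mu=\int_0^1\log\frac{d-1+\sigma t}d\,dt .
\]

We denote the spectral, Frobenius and trace norms by \(\|\cdot\|\), \(\|\cdot\|_F\) and \(\|\cdot\|_*\).

## 3 Sparse Designs and Sparse Solutions of SDP (1)

The first construction removes one point at a time. Backward deletion with equal weights is due to de Hoog and Mattheij (2007) and Avron and Boutsidis (2013). Here the weights are optimized again after each step.

**Theorem 3.1** *Let \(k\le n\le\nu\), let \(\xi\) be feasible, and let \(\phi\) be \(\phi_A\) or \(\phi_D\). Some design \(\eta\) with at most \(n\) points satisfies*
\[
\frac{\phi(\eta)}{\phi(\xi)}\ \ge\ \frac{1-(k-1)/n}{1-(k-1)/\nu}. \tag{7}
\]

**Proof.** Consider \(\phi_A\) first. By Theorem 1.1 we may start from at most \(\nu\) points. Let \(u\) solve (6) on the current set \(J\). Discard indices with \(u_i=0\), and suppose that \(N=|J|>k\).

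Scale \(K\) so that the numbers \(w_i:=\|u_i\|\) sum to one. Put \(e_i:=u_i/w_i\) and \(a_i:=\sqrt{w_i}\,e_i\). Let \(Q\) be the orthogonal projection onto
\[
\Big\{z\in\mathbb R^J:\sum_i\sqrt{w_i}\,z_ix_i=0\Big\},
\]
and let \(m\ge N-k\) be its rank. By Cauchy–Schwarz, \(u\) also minimizes \(\sum\|u_i\|^2/w_i\) under the constraint in (6). Hence \(\sum_lQ_{il}a_l=0\) for every \(i\). If \(Q_{ii}>0\), define
\[
a^{(i)}_l:=a_l-\frac{Q_{li}}{Q_{ii}}a_i,\qquad\text{so that}\qquad \sum_l\|a^{(i)}_l\|^2=1+\frac{w_i}{Q_{ii}}. \tag{8}
\]
The vectors \(\sqrt{w_l}\,a_l^{(i)}\) satisfy the constraint in (6) and vanish at \(l=i\). By Cauchy–Schwarz, deleting \(i\) multiplies the optimal trace by at most \((1-w_i)(1+w_i/Q_{ii})\).

Put \(t:=(N-1-m)/(Nm)\ge0\). Suppose this factor exceeds \(1+t\) whenever \(Q_{ii}>0\). Then \(Q_{ii}<h(w_i)\) for all \(i\), where \(h(w)=w(1-w)/(w+t)\) is concave. This gives
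\[
m=\sum_iQ_{ii}<Nh(1/N)=m,
\]
a contradiction. So some deletion costs a factor of at most
\[
1+t=\frac{N-1}N\cdot\frac{m+1}m\le\frac{N-1}N\cdot\frac{N-k+1}{N-k}.
\]
The factors on the right are at least one. Their product over \(n<N\le\nu\) telescopes to the reciprocal of the right-hand side of (7).

For \(\phi_D\), rescale \(K\) so that \(V(\xi)=I\), and use \(\phi_D\ge\phi_A\). \(\square\)

The second construction gives a bound in the Loewner order. For \(s=k\), bounds of this form are known from Marcus, Spielman and Srivastava (2022) and Lau, Wang and Zhou (2025a).

**Theorem 3.2** *For every feasible \(\xi\) and \(n\ge k\), there is an exact design \(\eta\) with \(n\) runs such that*
\[
V(\eta)^{-1}\succeq\frac{\big(\sqrt{n-k+s}-\sqrt{s-1/2}\big)^2}{n}\,V(\xi)^{-1}. \tag{9}
\]
*There is also an exact design \(\eta\) with \(n\) runs such that*
\[
\frac{\phi_D(\eta)}{\phi_D(\xi)}\ge\frac1n\prod_{j=1}^s(n-k+j)^{1/s}. \tag{10}
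\]

**Proof.** Use the normal form (4). Draw \(x_1,\dots,x_n\) independently from \(\xi\), and put \(S:=\sum x_ix_i'\) and \(\alpha:=n-r\ge n-k\). By the Cauchy–Binet formula, each principal minor of \(S\) of order \(p\) has mean \(n!/(n-p)!\). Therefore
\[
\mathbb E\det S=\prod_{j=1}^s(\alpha+j)\ \mathbb E\det S_{22}.
\]
Since \(\det S=0\) whenever \(\det S_{22}=0\), some outcome has \(\det S_{22}>0\) and \(\det S/\det S_{22}\ge\prod(\alpha+j)\). With (5), this proves (10).

Expansion in principal minors also gives
\[
q(t):=\mathbb E\det(S-tKK')=\sum_{j=0}^s\binom sj\frac{n!}{(\alpha+j)!}(-t)^j,
\]
a multiple of the Laguerre polynomial \(L_s^{(\alpha)}\).

Let \(T=\operatorname{diag}(I_s,\tau I_{r-s})\), and apply Lemma 2.2 to the vectors \(Tx_i\). Some outcome satisfies
\[
S\succeq t_\tau T^{-2}\succeq t_\tau KK',
\]
where \(t_\tau\ge0\) is the smallest zero of \(\mathbb E\det(S-tT^{-2})\). There are finitely many outcomes. Along a sequence \(\tau\to\infty\) the outcome is thus constant, and \(t_\tau\) converges to a zero \(t_*\) of \(q\). That outcome satisfies \(S\succeq t_*KK'\).

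By the Laguerre recurrence, the zeros of \(q\) are the eigenvalues of \(BB'\). Here \(B\) is the \(s\times s\) bidiagonal matrix with \(B_{jj}=\sqrt{\alpha+j}\) and \(B_{j+1,j}=\sqrt j\). Gershgorin's theorem applied to \((B+B')/2\) shows that the smallest singular value of \(B\) is at least
\[
\min_{j\le s}\big(\sqrt{\alpha+j}-\sqrt{j-1/2}\big)=\sqrt{\alpha+s}-\sqrt{s-1/2}.
\]
This proves (9). \(\square\)

**Example 3.3** Take \(k=1000\), \(s=10\) and \(n=5000\). Then (7) guarantees \(A\)-efficiency above \(0.88\), and (9) guarantees efficiency above \(0.72\) in the Loewner order. Applying (9) to the full parameter vector gives only about \(0.31\).

The factor in (9) is at least
\[
1-\frac kn-2\sqrt{\frac sn}. \tag{11}
\]
We next show that free weights remove the square-root term once \(n\) exceeds a multiple of \(s^2\). The idea is to preserve \(M_{11}\) exactly, after which all remaining errors enter (5) quadratically.

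We need a sparsification step that respects linear equations. Such steps appear in Reis and Rothvoss (2020) and, with linear constraints, in Lau, Wang and Zhou (2025b); see also Friedland (2026). We include a short proof that uses the potential of Pesenti and Vladu (2023).

**Lemma 3.4** *Let \(A_1,\dots,A_N\) be positive semidefinite \(k\times k\) matrices of rank at most one, with \(\sum A_i\preceq2I\). Let \(H\subseteq\mathbb R^N\) be a subspace of codimension at most \(N/8\). There is \(z\in H\cap[-1,1]^N\), with at least \(N/4\) coordinates equal to \(-1\), such that*
\[
\Big\|\sum_i z_iA_i\Big\|\le128\sqrt{k/N}.
\]

**Proof.** Put \(\hat A_i:=\operatorname{diag}(A_i,-A_i)\), \(|\hat A_i|:=\operatorname{diag}(A_i,A_i)\) and \(\Delta(z):=\sum z_i\hat A_i\). Let
\[
\tau:=\sqrt{512/N},\qquad h:=\frac{512\sqrt{2k}}{\tau N^2}.
\]
Minimize
\[
u+\tau^2\operatorname{tr}(uI-\Delta(z))^{-1}-2h\|z\|^2
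\]
over \(z\in H\cap[-1,1]^N\) and \(u>\|\Delta(z)\|\). The minimum is attained. At a minimizer, \(B:=(uI-\Delta(z))^{-1}\) satisfies \(\tau^2\operatorname{tr}B^2=1\), and hence \(\operatorname{tr}B\le\sqrt{2k}/\tau\).

The Hessian in \(z\) of the middle term is positive semidefinite. Its \(i\)-th diagonal entry is
\[
2\tau^2\operatorname{tr}(B^2\hat A_iB\hat A_i)\le2\alpha_i\beta_i,\qquad
\alpha_i:=\tau^2\operatorname{tr}(B^2|\hat A_i|),\quad \beta_i:=\operatorname{tr}(B|\hat A_i|).
\]
We have \(\sum\alpha_i\le2\) and \(\sum\beta_i\le2\sqrt{2k}/\tau\). So all but \(N/4\) indices satisfy both \(\alpha_i\le16/N\) and \(\beta_i\le16\sqrt{2k}/(\tau N)\). Their diagonal entries are at most \(h\).

Suppose more than \(N/2\) coordinates of \(z\) lie in \((-1,1)\). Then a set \(G\) of more than \(N/4\) of them has diagonal entries at most \(h\). The vectors of \(H\) supported on \(G\) form a space of dimension at least \(|G|/2\). By the trace bound, this space contains a unit vector on which the Hessian is at most \(2h\). Along that vector the objective has second derivative at most \(2h-4h<0\), contradicting minimality.

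Thus at least \(N/2\) coordinates are \(\pm1\). Replacing \(z\) by \(-z\) if needed, at least \(N/4\) are \(-1\). Comparison with the point \(z=0\), \(u=\tau\sqrt{2k}\) gives
\[
\|\Delta(z)\|\le u\le2\tau\sqrt{2k}+2hN=128\sqrt{k/N}. \qquad\square
\]

**Theorem 3.5** *Let \(n\ge\max\{4s(s+1)+8,\ 4\cdot10^6k\}\). For every feasible \(\xi\) there is a design \(\eta\) with at most \(n\) points such that*
\[
V(\eta)^{-1}\succeq\big(1-2\cdot10^6\,k/n\big)V(\xi)^{-1}.
\]

**Proof.** Use the normal form (4). While the current weights \(w\) have \(N>n\) support points, apply Lemma 3.4 to \(A_i=w_ix_ix_i'\), padded with zeros if \(r<k\). Define \(H\) by the \(s(s+1)/2+1\) equations
\[
\sum_i z_iw_i=0,\qquad \sum_i z_iK'A_iK=0.
\]
Replace \(w_i\) by \(w_i(1+z_i)\). The result is a design with the same block \(M_{11}=I\) and at most \(3N/4\) points.

The changes in \(M\) have total norm at most
\[
\frac{128\sqrt{k/n}}{1-\sqrt{3/4}}\le\delta:=960\sqrt{k/n}<\frac12 .
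\]
In particular, the hypothesis \(\sum A_i\preceq2I\) holds at every step. At the end, \(M_{22}\succeq I/2\) and \(\|M_{21}\|\le\delta\). Formula (5) gives \(V(\eta)^{-1}\succeq(1-2\delta^2)I\). \(\square\)

## 4 Design Spaces That Need Many Points

Up to constants, the worst cases are additive two-way layouts. When only treatment contrasts are of interest, all weight can be put in one block. We prevent this by including averages of block effects among the parameters of interest.

**Proposition 4.1** *Let \(1\le g<s\le k\) and \(b:=g\lfloor(k-s+g)/g\rfloor\). For \(\phi\in\{\phi_A,\phi_D,\phi_E\}\),*
\[
\log e_\phi(k,s,n)\le\frac1s-\frac gs\log\Big(1+\frac{(s-g)b}{gn}\Big). \tag{12}
\]

**Proof.** Take \(v=s-g+1\) treatments and \(b\) blocks, and divide the blocks into \(g\) groups of equal size. Cell \((i,j)\) has mean \(\tau_i+\beta_j\), with \(\sum\tau_i=0\). The model has \(v-1+b\le k\) parameters, so it embeds in \(\mathbb R^k\).

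The \(s\) parameters of interest are \(\tau\) and the \(g\) group averages of the \(\beta_j\). Normalize them so that the uniform design has \(V=I\). It then suffices to bound \(\phi_D\) for feasible designs with at most \(n\) points.

Let \(w_{ij}\) be the weights of such a design. Let \(w_j>0\) be the weight of block \(j\), and \(d_j\) the number of its cells in use. Put \(t_j:=bw_j\), so that the \(t_j\) average to one. The determinant of \(V^{-1}\) is the product of two determinants: that of the information matrix for \(\tau\), and that of the information matrix for the group averages when \(\tau\) is known.

The first matrix has trace
\[
1-\sum_{i,j}\frac{w_{ij}^2}{w_j}\le1-\sum_j\frac{w_j}{d_j}.
\]
For the uniform design it equals \(I_{v-1}/v\). The second matrix is diagonal. Relative to the uniform design, each of its entries is the harmonic mean of the \(t_j\) in one group. The inequalities between means now give
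\[
\begin{aligned}
s\log\phi_D&\le(v-1)\log\frac{1-\sum_jw_j/d_j}{1-1/v}+\frac gb\sum_j\log t_j\\
&\le1+\frac1b\sum_j\Big[g(\log t_j-t_j+1)-\frac{(v-1)t_j}{d_j}\Big].
\end{aligned}
\]
The maximum of the bracket over \(t_j>0\) is \(-g\log\big(1+(v-1)/(gd_j)\big)\). This is concave and increasing in \(d_j\), and \(\sum d_j\le n\). Jensen's inequality gives (12). \(\square\)

**Proposition 4.2** *If \(k\le n\le s^2/60\), then \(1-e_E(k,s,n)\ge\frac1{30}\sqrt{s/n}\).*

**Proof.** Take the additive layout with \(v_1=\lceil s/2\rceil\) rows and \(v_2=\lfloor s/2\rfloor+1\) columns. All \(s\) parameters are of interest, normalized so that the uniform design has \(V=I\). Then
\[
\phi_E(w)=\min_{f,g}\frac{\sum_{i,j}w_{ij}(f_i+g_j)^2}{(v_1v_2)^{-1}\sum_{i,j}(f_i+g_j)^2}. \tag{13}
\]
Suppose \(w\) has at most \(n\) points and \(\phi_E(w)\ge1-\varepsilon\), with \(\varepsilon>0\). We show that \(\varepsilon\ge\sqrt{s/n}/30\). Since \(n\ge s\), we may assume \(\varepsilon\le1/20\).

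Every row has weight at least \((1-\varepsilon)/v_1\). Call a row heavy if its weight exceeds \((1+9\varepsilon)/v_1\). There are at most \(v_1/10\) heavy rows, with total weight at most \(1/10+\varepsilon\le0.15\). The same holds for columns.

Delete the heavy rows and columns. The remaining weight matrix \(W\) has total weight at least \(0.7\), so \(\|W\|_F^2\ge0.49/n\). Centering its rows and columns reduces the squared norm by at most
\[
\frac{2\cdot1.45}{0.9\,v_1v_2}\le\frac{14}{s^2}\le\frac{0.24}n .
\]
The centered matrix therefore has a singular value \(\gamma\ge1/(2\sqrt{nv_1})\). Its unit singular vectors \(\hat f,\hat g\) have sum zero. Extend them by zero, and insert \(f=\sqrt{v_1}\hat f\) and \(g=-\sqrt{v_2}\hat g\) in (13). This gives
\[
1-\varepsilon\le1+9\varepsilon-\gamma\sqrt{v_1v_2}.
\]
Hence \(10\varepsilon\ge\sqrt{s/(8n)}\), as required. \(\square\)

**Proof of Theorem 1.2.** The upper bound in (2) follows from Theorems 1.1 and 3.1.

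For the Loewner statement we have three sufficient support sizes. Theorem 1.1 gives \(sk\). Inequalities (9) and (11) give \(O(k/\varepsilon+s/\varepsilon^2)\). Theorem 3.5 gives \(O(k/\varepsilon+s^2)\). The minimum of these is bounded by a constant times the right-hand side of (3).

For the lower bounds, suppose \(e_\phi(k,s,n)\ge1-\varepsilon\) and \(k\le n\le sk/30\). Take \(g=\lfloor s/2\rfloor\ge s/3\) in Proposition 4.1. Then \(b\ge\max\{g,k-s+1\}\ge k/4\), so
\[
-2\varepsilon\le\log e_\phi\le\frac1s-\frac13\log\Big(1+\frac k{4n}\Big)\le\frac1s-\frac k{15n}\le-\frac k{30n}.
\]
Thus \(n_\phi\ge\min\{sk/30,\ k/(60\varepsilon)\}\) for all three criteria. Proposition 4.2 also gives \(n_E\ge\min\{s^2/60,\ s/(900\varepsilon^2)\}\). \(\square\)

For exact constants we use random design spaces. It will suffice to examine \(e^{O(k)}\) weight vectors, each of which behaves atypically with probability \(e^{-\Omega(sk)}\).

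**Proof of Theorem 1.3(ii).** The lower bounds on the efficiencies follow from (7), (9) and (10). We prove the upper bounds in four steps.

*Step 1: the model.* Fix \(L>d\) and \(\lambda\in(0,1)\). Let \(x_1,\dots,x_N\), with \(N=\lceil Lk\rceil\), be independent standard Gaussian vectors, forming the rows of a matrix \(X\). Let \(K\) consist of the first \(s\) columns of an independent Haar matrix in \(SO(k)\). Put
\[
\mathcal X:=\{x_i:\|K'x_i\|^2\le2s\}.
\]
Each point is retained with probability \(1-o(1)\). Given \(K\), the retained vectors are independent and uniformly subgaussian, with second moment matrix \(I+o(1)\). By covariance concentration (Vershynin 2012, Theorem 5.39 and Remark 5.40), the uniform design on \(\mathcal X\) has
\[
\phi_E\ge1-O(L^{-1/2})-o(1) \tag{14}
\]
with probability tending to one.

For \(w\in\mathbb R^N_+\) define
\[
R(w):=\Big(\sum_iw_ix_ix_i'+\lambda I\Big)^{-1},\qquad F(w):=\frac1s\operatorname{tr}f\big(K'R(w)K\big).
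\]
Here \(f(t)\) is \(t\), \(\log(t+\lambda)\) or \((t-t_0)_+\), for a constant \(t_0>0\). Each \(f\) is nondecreasing and \(1/\lambda\)-Lipschitz on \([0,\infty)\).

The function \(F\) is bounded, nonincreasing and convex in \(w\). For the first and third choices, convexity follows from matrix convexity of the inverse. For the second, \((K'RK+\lambda I)^{-1}\) is matrix concave in \(w\), because it is the Loewner minimum over \(H\) of
\[
H'R^{-1}H+\lambda^{-1}(I-K'H)'(I-K'H).
\]

*Step 2: concentration.* Fix \(w\) with \(\sum w_i\le2\), and a tolerance \(\tau>0\). As a function of \(K\), \(F\) has Lipschitz constant at most \(2\lambda^{-2}s^{-1/2}\) in the Frobenius norm. By concentration on \(SO(k)\) (Ledoux 2001), it lies within \(\tau\) of \(\bar F:=\mathbb E_KF\), except with probability \(O(e^{-csk})\). Here \(c=c(\lambda,\tau)>0\).

Since \(\mathbb E KK'=(s/k)I\), a change \(\Delta R\) in \(R\) changes \(\bar F\) by at most \(\|\Delta R\|_*/(\lambda k)\). Let \(\beta:=\tau\lambda^2/2\), and set to zero all weights exceeding \(1/(\beta k)\). This changes \(R\) by a matrix of rank at most \(2\beta k\) and norm at most \(1/\lambda\). So it changes \(\bar F\) by at most \(\tau\).

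For the remaining weights, differentiation gives
\[
\|dR\|_F\le2\lambda^{-3/2}(\beta k)^{-1/2}\|dX\|_F.
\]
The corresponding \(\bar F\) is therefore \(O_{\lambda,\tau}(1/k)\)-Lipschitz in \(X\). Gaussian concentration now yields
\[
\Pr\{F(w)<\mathbb EF(w)-4\tau\}=O(e^{-csk}). \tag{15}
\]

*Step 3: all sparse designs.* Round the weights of an \(n\)-point design up to multiples of \(\lambda/n\). This does not increase \(F\), and the total weight is at most \(1+\lambda\). There are \(e^{O(k)}\) rounded vectors. Since \(s\to\infty\), the events in (15) are simultaneously avoided with probability tending to one.

By convexity, exchangeability and monotonicity, each rounded vector satisfies \(\mathbb EF(w)\ge\mathbb EF(\bar w)\). Here \(\bar w\) gives weight \((1+\lambda)/n\) to \(n\) fixed points. The smallest eigenvalue of their moment matrix stays bounded away from zero in probability, because \(d>1\). Lemma 2.3 therefore gives, with probability tending to one,
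\[
F(w)\ge\int f(1/t)\,d\mu(t)-O(\lambda) \tag{16}
\]
for all designs \(w\) with at most \(n\) points. We took \(\tau=\lambda\), and the implied constant depends only on \(d\).

*Step 4: the three criteria.* Every feasible design on \(\mathcal X\) has \(V\succeq P:=K'R(w)K\). The choice \(f(t)=t\) gives \(\operatorname{tr}V/s\ge d/(d-1)-O(\lambda)\).

Next, \(P^{-1}\preceq K'R(w)^{-1}K\). The definition of \(\mathcal X\) thus gives \(\operatorname{tr}P^{-1}\le3s\), and so
\[
\frac1s\log\det V\ge\frac1s\log\det(P+\lambda I)-3\lambda\ge-\int\log t\,d\mu-O(\lambda).
\]

Finally, take \(t_0<1/\min\operatorname{supp}\mu\) and \(f(t)=(t-t_0)_+\). The right-hand side of (16) is positive for small \(\lambda\), so \(\lambda_{\max}(V)>t_0\).

Combine these bounds with (14). Letting \(\lambda\to0\), \(t_0\uparrow1/\min\operatorname{supp}\mu\) and \(L\to\infty\) completes the proof. \(\square\)

**Proof of Theorem 1.3(i).** Passing to subsequences, we may assume that \(d:=n/k\) has a limit in \([1,\infty]\). A finite limit greater than one is covered by part (ii) with \(\sigma=0\). If the limit is one, part (ii) and monotonicity in \(n\) give \(e_A,e_D\to0\), as required.

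Suppose \(d\to\infty\), and note that \(1/d-1/s\ge\delta/d\). Since \(\nu\sim sk\), inequality (7) bounds the loss by \((1+o(1))(1/d-1/s)\). For the converse take \(g=\lceil s/\sqrt d\rceil\) in (12). Then \(b\sim k\) and \((s-g)b/(gn)\sim d^{-1/2}\). Hence \(\log e_\phi\le1/s-(1+o(1))/d\). \(\square\)

## 5 Saturated and Nearly Saturated Designs

When \(n\) is close to \(k\), the relevant quantity is the efficiency itself. The next result determines its order in two ranges.

**Theorem 5.1** *Let \(n=k+m\) with \(0\le m\le k\). There are absolute constants \(c,C>0\) such that*
\[
c\,\frac{m+1}k\le e_A\le C\,\frac{m+\sqrt k+k/s}{k},\qquad
c\,\frac{m+s}k\le e_D\le C\,\frac{m+s+k/s}{k}.
\]
*In particular, \(e_A\asymp m/k\) if \(m\ge\sqrt k+k/s\), and \(e_D\asymp(m+s)/k\) if \(m+s\ge k/s\). Thus \(e_D(k,s,k)\asymp s/k\) for \(s\ge\sqrt k\).*

**Proof.** The lower bounds follow from Theorem 1.1, (7) and (10), using \(m+j\ge(m+s)j/s\).

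For the upper bounds we may assume that \(k\) is large. Let \(\mathcal X\) consist of \(4k\) independent standard Gaussian vectors, and let \(K\) have independent \(N(0,1/k)\) entries. With probability tending to one, \(\|K\|\le3\) and the uniform design has \(M\succeq I/5\). That design then has \(V\preceq45I\).

Consider a design supported in a set \(S\) of \(n\) points. Let \(H\subset S\) contain the \(h=\lfloor k/4\rfloor\) points of largest weight. Every other weight is at most \(4/k\). Project the points of \(S\setminus H\) and the columns of \(K\) onto \((\operatorname{span}H)^\perp\). Write the projected points as the rows of \(Y\), and call the projected matrix \(\tilde K\). In the formula
\[
z'M^-z=\sup_v\,(2z'v-v'Mv),\qquad z\in\operatorname{range}M,
\]
restrict \(v\) to this subspace. For feasible designs this gives
\[
V\succeq\frac k4\,\tilde K'(Y'Y)^{-1}\tilde K.
\]

Now fix the index sets \(S\) and \(H\), and a set \(J\) of \(j\le k/8\) columns of \(K\). The matrices \(Y\) and \(\tilde K\) are independent and Gaussian. By Lemma 2.3(a),
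\[
\det\big(\tilde K_J'(Y'Y)^{-1}\tilde K_J\big)=\frac{\det(\tilde K_J'\tilde K_J)}{\det W},\qquad W\sim\mathcal W_j(m+j).
\]
The numerator is a product of \(j\) variables \(\chi^2_p/k\), each with \(p\ge k/2\). For a small absolute constant \(c_0\), each is below \(c_0\) with probability at most \((2ec_0)^{k/4}\le100^{-k}\). Also,
\[
\Pr\{\operatorname{tr}W>2j(m+j)+20k\}\le e^{-5k}.
\]

There are at most \(3^{4k}=81^k\) pairs \((S,H)\). Fix any family of at most \(k\) sets \(J\). A union bound, together with \((\det W)^{1/j}\le\operatorname{tr}W/j\), shows that with probability tending to one,
\[
(\det V_{JJ})^{1/j}\ge\frac{c_1k}{m+j+k/j}
\]
for all these \(J\) and all feasible \(n\)-point designs.

For \(e_D\), take \(j=s\); the assertion is trivial if \(s>k/8\). For \(e_A\), take \(j=\min\{s,\lfloor\sqrt k\rfloor\}\), and sum \(\operatorname{tr}V_{JJ}\ge j(\det V_{JJ})^{1/j}\) over \(\lfloor s/j\rfloor\) disjoint sets. \(\square\)

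Some restriction on \(m\) is necessary for the linear law. For each fixed \(s\), free weights improve on it by a power.

**Theorem 5.2** *For \(k\le n\le2k\),*
\[
e_A(k,s,n)\ge\frac1{2e}\Big(\frac{n-k+1}k\Big)^{1-1/(40s)}.
\]

**Proof.** Use the notation of the proof of Theorem 3.1, where \(m=\operatorname{rank}Q\). Put \(\delta:=1/(40s)\). For indices with \(Q_{ii}>0\), let
\[
p_i:=\frac{w_i}{Q_{ii}},\qquad r_{il}:=\frac{\|a^{(i)}_l\|}{\sqrt{w_l}},\qquad G_i:=\sum_lw_l(r_{il}-1)^2 .
\]
By (8), deleting \(i\) leaves a feasible point of (6) with value \(\sum_lw_lr_{il}=1+(p_i-G_i)/2\). We claim that some \(i\) has \(p_i-G_i\le(1-\delta)/m\).

Suppose not. Then \(p_i>(1-\delta)/m\) for all these \(i\). Since \(\sum Q_{ii}p_i\le1\) and \(\sum Q_{ii}=m\),
\[
\sum_iQ_{ii}G_i<\sum_iQ_{ii}\Big(p_i-\frac{1-\delta}m\Big)\le\delta. \tag{17}
\]
It follows that \(\mathcal I:=\{i:Q_{ii}>0,\ p_i\le2/m\}\) satisfies \(\sum_{\mathcal I}Q_{ii}\ge(1-\delta)m\). For \(i,l\in\mathcal I\) we have \(r_{il}\le1+\sqrt{p_i/p_l}\le3\). Define a matrix on \(\mathcal I\times\mathcal I\) by
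\[
F_{il}:=\sqrt{Q_{ii}Q_{ll}}\,\frac{p_l}{p_i}(1-r_{il}^2)
=2\sqrt{\frac{p_l}{p_i}}\,Q_{il}\,e_i'e_l-\frac{Q_{il}^2}{\sqrt{Q_{ii}Q_{ll}}}.
\]

The first matrix on the right has rank at most \(sm\). The matrix subtracted from it is positive semidefinite, by the Schur product theorem. Hence the symmetric part of \(F\) has at most \(sm\) positive eigenvalues. As \(\operatorname{tr}F\ge(1-\delta)m\), we get
\[
\|F\|_F^2\ge(1-\delta)^2m/s.
\]
On the other hand,
\[
F_{il}^2=Q_{ii}w_l\frac{p_l}{p_i^2}(1-r_{il}^2)^2\le\frac{32m}{(1-\delta)^2}\,Q_{ii}w_l(r_{il}-1)^2 .
\]
Summing and using (17) gives \((1-\delta)^4\le32s\delta=0.8\). This is false, and the claim follows.

Theorems 1.1 and 3.1 first give a design with at most \(2k\) points and efficiency at least \(1/2\). By the claim, each further deletion from \(N\) points multiplies the trace by at most \(\exp((1-\delta)/(N-k))\). The product of these factors is at most \((ek/(n-k+1))^{1-\delta}\). \(\square\)

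One might hope that saturated designs have efficiency bounded below when \(s\) is fixed. This fails for complex responses, even with a single functional. Consider
\[
y=\theta_0+\theta_1z+\dots+\theta_{k-1}z^{k-1}+e,\qquad z\in Z\subset\mathbb C, \tag{18}
\]
with complex coefficients and uncorrelated circular errors of equal variance. The parameter of interest is \(\theta_{k-1}\). Lemma 2.1 holds with \(u_z\in\mathbb C\), by the same proof.

**Theorem 5.3** *Let \(L\ge1\) and \(k=(2\cdot4^L+1)/3\). There is a set \(Z\subset\mathbb C\) of \(4^L\) points on which every design with at most \(k\) points has efficiency less than \(k^{-0.27}\) for \(\theta_{k-1}\) in model (18).*

**Proof.** For small \(\rho>0\), put \(Z_0=\{0\}\) and
\[
Z_L:=\{\zeta+\rho z:\ \zeta^4=1,\ z\in Z_{L-1}\}.
\]
Thus \(Z_L\) consists of four clusters. All asymptotics below are as \(\rho\to0\), with \(L\) fixed. Let \(m_L:=(4^L-1)/3=4m_{L-1}+1\), so that \(k=4^L-m_L\). Let \(\omega_L(x):=\prod_{z\in Z_L}(x-z)\), with derivative \(\dot\omega_L\).

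The constraints in (6) read \(\sum u_zz^j=0\) for \(j<k-1\), and \(\sum u_zz^{k-1}=1\). By Lagrange interpolation and a dimension count, their solutions are exactly
\[
u_z=P(z)/\dot\omega_L(z),\qquad P\ \text{monic of degree } m_L .
\]
Such a solution has at most \(k\) nonzero entries only if all zeros of \(P\) lie in \(Z_L\).

For fourth roots of unity, \(\prod_{\zeta'\ne\zeta}|\zeta-\zeta'|=4\). By induction, \(|\dot\omega_L|\) is therefore constant on \(Z_L\) up to a factor \(1+o(1)\). So it suffices to compare mean values of \(|P|\) on \(Z_L\).

Define \(a_0=1\), \(a_L=(4\rho)^{m_{L-1}}a_{L-1}\), \(P_0=1\), and
\[
P_L(x):=x\prod_{\zeta^4=1}\rho^{m_{L-1}}P_{L-1}\Big(\frac{x-\zeta}\rho\Big).
\]
Then \(P_L\) is monic of degree \(m_L\), and \(|P_L|\sim a_L\) on \(Z_L\).

Let \(T_L(j)\) be the least mean of \(|P|\) on \(Z_L\) over monic polynomials of degree \(j\) with all zeros in \(Z_L\), repetitions allowed. With \(\kappa:=(1+\sqrt2)/2\), we show by induction that
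\[
\liminf_{\rho\to0}\,T_L(m_L)/a_L\ge\kappa^L. \tag{19}
\]
This is clear for \(L=0\). Suppose \(P\) has \(j_\zeta\) zeros in cluster \(\zeta\). The mean of \(|P|\) on that cluster is at least
\[
(1-o(1))\,\rho^{j_\zeta}\,T_{L-1}(j_\zeta)\prod_{\zeta'\ne\zeta}|\zeta-\zeta'|^{j_{\zeta'}}. \tag{20}
\]

First suppose some \(j_\zeta<m_{L-1}\). The set \(Z_{L-1}\) has diameter at most \(3\), so adding zeros shows that \(T_{L-1}(j_\zeta)\ge3^{-m_{L-1}}T_{L-1}(m_{L-1})\). By the induction hypothesis, (20) divided by \(a_L\) tends to infinity.

Otherwise one cluster \(\zeta_0\) contains \(m_{L-1}+1\) zeros, and each other cluster contains \(m_{L-1}\). For \(\zeta\ne\zeta_0\), the quantity (20) is then at least
\[
(1-o(1))\,|\zeta-\zeta_0|\,\kappa^{L-1}a_L.
\]
The mean of \(|\zeta-\zeta_0|\) over the four clusters is \(\kappa\). This proves (19).

The efficiency of every design with at most \(k\) points is thus at most \(\kappa^{-2L}+o(1)\). Since \(\log_4\kappa^2>0.271\) and \(k\le4^L\), a sufficiently small \(\rho\) proves the theorem. \(\square\)

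## 6 Conclusion

We have determined, up to absolute constants, the worst-case support size of designs with efficiency \(1-\varepsilon\ge1/2\) for \(s\) functionals among \(k\) parameters, under the \(A\)-, \(D\)- and \(E\)-criteria. For the \(E\)-criterion, this is the worst-case sparsity of nearly optimal solutions of the \(\ell_1\) program (1), for every rank of its right-hand side. Two-way layouts show that the orders cannot be improved. Together with Gaussian design spaces, they also give the constants in Theorem 1.3.

We have not settled the case of saturated designs with real scalar responses and fixed \(s\ge2\). Theorems 5.1 and 5.2 give only
\[
c\,k^{-1+1/(40s)}\le e_A(k,s,k)\le C/s .
\]
We do not know whether \(e_A(k,2,k)\) stays bounded away from zero. Theorem 5.3 shows that any proof of such a bound must use a property of real regression vectors that fails for complex ones.
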